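\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\rank}{\mathrm{R}}
\newcommand{\brank}{\underline{\mathrm{R}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bfseries Sharp asymptotics for the border rank of\\ Hurwitz--Radon multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

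\begin{abstract}
A Hurwitz--Radon multiplication is a bilinear map
$S\colon\R^k\times\R^n\to\R^n$ that multiplies Euclidean norms. The complex,
quaternion and octonion products are the cases $k=n=2,4,8$. The series
continues through every power of two $n$, with $k$ about $2\log_2 n$, as the
multiplication of a spinor by a vector. Direct evaluation takes $kn$ products.
We prove that the real tensor rank is always less than $4n$, and that the
border rank, over $\R$ or $\C$, satisfies
\[
  \brank(S)=(2+o(1))\,n\qquad\text{as }k\to\infty,
\]
uniformly in $n$. The upper bound comes from a general theorem on bilinear maps
that share an argument. For fixed $\varepsilon>0$ and a suitable $m$,
quasi-polynomial in $k$, any $m$ bilinear maps $\R^k\times\R^b\to\R^c$, however
unrelated, can be evaluated to arbitrary precision at a common first argument
with $(1+\varepsilon)(b+c)$ products per map. The leading constant of the exact
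rank is not determined, and the results give no new bound for the octonions
themselves.
\end{abstract}

\section{Introduction}

The rank of a bilinear map counts the products of linear forms needed to
compute it exactly. Its border rank counts those needed to compute it to
arbitrary precision \cite{BCS}. Over $\R$ the complex product has rank $3$ and
the quaternion product has rank $8$ \cite{BCS,HowellLafon}. Jain \cite{Jain}
recently placed the rank of the octonion product between $18$ and $25$, with a
lower bound drawn from the composition law $|xy|=|x|\,|y|$. This raises the
question of what it costs in general to multiply subject to that law.

For algebras the question ends in dimension $8$, but it continues if the two
factors may have different dimensions. A \emph{Hurwitz--Radon family} is a
family $S=(S_1,\dots,S_k)$ of real $n\times n$ matrices such that
$S(x)=\sum_l x_lS_l$ satisfies
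\[
  |S(x)y|=|x|\,|y|\qquad(x\in\R^k,\ y\in\R^n).
\]
By the Hurwitz--Radon theorem \cite{Shapiro} such a family exists exactly when
$k\le\rho(n)$, where $\rho(n)=8a+2^b$ if $n$ is an odd multiple of $2^{4a+b}$
with $0\le b\le3$. The maximal families for $n=1,2,4,8$ are the left
multiplications of $\R$, $\C$, $\HH$ and $\OO$. For the higher powers of two
they describe Clifford multiplication of spinors by vectors \cite{LM}.

Forming the $k$ vectors $x_lS_ly$ takes $kn$ products, which for these maximal
families is of order $n\log n$. Taking the variables eight at a time and using
Jain's algorithm lowers this to about $\frac{25}{64}kn$. Lemley \cite{Lemley}
obtains the same order $n\log n$ for the other classical continuation of $\C$,
$\HH$, $\OO$, the Cayley--Dickson algebras. We know of no published bound for
Hurwitz--Radon families that is linear in $n$. We prove, for all $k\ge2$ and
with an absolute implied constant, that
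\begin{equation}\label{eq:main}
  \Big(2-\frac{4}{k+2}\Big)n\ \le\ \brank_\C(S)\ \le\ \brank_\R(S)\ \le\
  \Big(2+O\Big(\frac{\log^3k}{k^{1/8}}\Big)\Big)n,
  \qquad \rank_\R(S)<4n .
\end{equation}
So the rank has order exactly $n$, and the number of approximate products per
coordinate tends to $2$.

The lower bound (Theorem~\ref{thm:lower}) is a short application of the Koszul
flattenings of Landsberg and Ottaviani \cite{LO}. The bound on the rank
(Theorem~\ref{thm:rank}) writes half of the variables at a time as a commutator
with a diagonal matrix, at a cost below $2n$ for each half.

The main work is to handle all the variables at once. We cut $S$ into many small
blocks that overlap only slightly, and then prove that \emph{arbitrary} blocks
sharing the variable $x$ are cheap in bulk (Theorem~\ref{thm:blocks}). A generic
family of $k$ matrices of order $b\ge k$ has border rank at least $kb/3$, by
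counting parameters. Yet a suitable number of such families, at most
$\exp((\log k)^{3+o(1)})$, cost only $(2+\varepsilon)b$ each, even if they are
chosen independently. That border rank can be subadditive goes back to
Sch\"onhage \cite{Schonhage}. When the blocks are all equal, the problem is an
instance of rectangular matrix multiplication, where savings at the level of
exponents were found by Lotti and Romani \cite{LR}. Our application needs
unequal blocks, a small number of them, and the sharp constant. The argument
applies equally to families of local operators on many qubits
(Theorem~\ref{thm:local}).

The error term in \eqref{eq:main} is useful only for very large $k$. We do not
know whether the exact rank is also $(2+o(1))n$, and for $n=8$ we do not improve
on \cite{Jain}. No proof below relies on machine computation.

\subsection*{Notation and conventions}
A family $S=(S_1,\dots,S_k)$ of real $c\times b$ matrices is identified with the
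trilinear form $z^\top S(x)y$. Its rank $\rank_\R(S)$ is the least $r$ for which
this form is a sum of $r$ products of real linear forms in $x$, in $y$ and in
$z$. Its border rank $\brank_\R(S)$ is the least $r$ for which $S$ is a limit of
families of rank at most $r$. Allowing complex forms gives
$\brank_\C(S)\le\brank_\R(S)$. None of these numbers increases when every $S_l$
is replaced by $AS_lB$ for fixed matrices $A,B$. For families $G_1,\dots,G_m$ of
$k$ matrices each, $\diag(G_1,\dots,G_m)$ is the family
$x\mapsto\diag(G_1(x),\dots,G_m(x))$. All its blocks use the same $x$, so it is
not the direct sum of the tensors.

By polarization, $S$ is a Hurwitz--Radon family if and only if
\begin{equation}\label{eq:HR}
  S_l^\top S_l=I,\qquad S_l^\top S_{l'}=-S_{l'}^\top S_l\quad(l\ne l').
\end{equation}
Multiplying by $S_1^\top$ brings such a family to the \emph{normal form}
$(I,J_2,\dots,J_k)$, in which the $J_l=S_1^\top S_l$ anticommute and satisfy
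$J_l^2=-I$. This changes neither rank nor border rank. We write $|\cdot|$ for
the Euclidean norm and for cardinality, $\|\cdot\|_1$ for the $\ell^1$ norm, and
$\log$ for the natural logarithm.

\section{The lower bound}

\begin{theorem}\label{thm:lower}
A Hurwitz--Radon family $S$ of $k\ge2$ matrices of order $n$ has
$\brank_\C(S)\ge\frac{2k}{k+2}\,n$.
\end{theorem}

We use the Koszul flattening of \cite{LO}. The relations \eqref{eq:HR} make it
injective, by the standard commutation identity for spinor-valued forms.

\begin{proof}
Put $p=\lceil k/2\rceil-1$, so that $2p<k$. Let $E_l$ be exterior multiplication
by the $l$th basis vector on $\Lambda\R^k$, and define on
$\Lambda^p\R^k\otimes\R^n$ the maps
\[
  \Phi_S=\sum_l E_l\otimes S_l,\qquad \Psi_S=\sum_l E_l^\top\otimes S_l .
\]
For $l\ne l'$ we have $E_l^\top E_{l'}=-E_{l'}E_l^\top$, and so by \eqref{eq:HR}
\[
  E_l^\top E_{l'}\otimes S_l^\top S_{l'}=E_{l'}E_l^\top\otimes S_{l'}^\top S_l .
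\]
On $\Lambda^p\R^k$ we have $\sum_lE_l^\top E_l=(k-p)I$ and
$\sum_lE_lE_l^\top=pI$. Therefore
\[
  \Phi_S^\top\Phi_S=\Psi_S^\top\Psi_S+(k-2p)I .
\]
This matrix is positive definite, so $\Phi_S$ has rank $\binom kp n$.

The matrix $\Phi_S$ depends linearly on $S$. For a complex family of rank one,
$S_l=f_l\,uv^\top$, it equals $(f\wedge\cdot)\otimes uv^\top$ and has rank
$\binom{k-1}{p}$. Matrix rank is subadditive and cannot increase in a limit.
Hence
\[
  \brank_\C(S)\ \ge\ \frac{\binom kp}{\binom{k-1}p}\,n
  \ =\ \frac{k}{k-p}\,n\ \ge\ \frac{2k}{k+2}\,n .\qedhere
\]
\end{proof}

\section{The upper bound on the rank}

\begin{theorem}\label{thm:rank}
A Hurwitz--Radon family $S$ of matrices of order $n$ has $\rank_\R(S)<4n$.
\end{theorem}

We first treat one model family. Take the real Clifford algebra with
anticommuting generators $\gamma_1,\dots,\gamma_j$ of square $1$, and its basis
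of monomials $\gamma_A$, $A\subseteq\{1,\dots,j\}$. Let $Q_l$ be the matrix of
left multiplication by $\gamma_l$, from the even part to the odd part. It is a
signed permutation matrix, and its transpose is left multiplication by
$\gamma_l$ in the other direction. So $Q=(Q_1,\dots,Q_j)$ is a Hurwitz--Radon
family of order $2^{j-1}$.

\begin{lemma}\label{lem:cube}
$\rank_\R(Q)\le2^j-1$.
\end{lemma}

This is a discrete form of the fact that Clifford multiplication by a gradient
is a commutator with the Dirac operator \cite{LM}. A signed adjacency matrix of
the cube, of the kind used in \cite{Huang}, plays the part of that operator.

\begin{proof}
Put $\varphi_A(x)=\sum_{l\in A}x_l$. The entry of $Q(x)$ in position $(B,A)$ is
$\pm x_l$ if $A$ and $B$ differ exactly in the element $l$, and is zero
otherwise. In the first case $x_l=\pm(\varphi_B(x)-\varphi_A(x))$. Hence there
is a constant matrix $K$ with
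\[
  Q(x)=\diag\big(\varphi_B(x)\big)_{|B|\text{ odd}}\;K
       -K\;\diag\big(\varphi_A(x)\big)_{|A|\text{ even}} .
\]
Each of the $2^j$ diagonal entries contributes one product, and
$\varphi_\emptyset=0$.
\end{proof}

For $j=2$ this is a three-product algorithm for $\C$. For $j=3$ the family $Q$
is equivalent to the three-slice quaternion tensor $\tau$ of \cite{Jain}, and
the lemma gives in closed form the upper bound $7$ certified numerically there.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The case $k=1$ is trivial, so let $k\ge2$. Split the matrices into two groups of
sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. It suffices to show that each
group has rank less than $2n$. After renumbering, the group is $S_1,\dots,S_j$
with $j\le\lceil k/2\rceil<k$. If $n$ is an odd multiple of $2^v$, then
$k\le\rho(n)\le2v+2$, so $2^{j-1}$ divides $n$.

Pass to the normal form, and consider a nonempty product of distinct matrices
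among $J_2,\dots,J_j$. If its length is even, it anticommutes with each of its
factors. If its length is odd, it anticommutes with $J_k$. In both cases its
trace is zero. The corresponding product of the matrices $Q_1^\top Q_l$ is left
multiplication by some $\pm\gamma_A$ with $A\ne\emptyset$, and also has trace
zero.

The signed monomials in $j-1$ anticommuting square roots of $-1$ form a finite
group. We have just shown that its representation by the $J_l$ has the same
character as $n/2^{j-1}$ copies of its representation by the $Q_1^\top Q_l$. The
two real representations are therefore isomorphic. Thus $(S_1,\dots,S_j)$ is
equivalent to $\diag(Q,\dots,Q)$, and Lemma~\ref{lem:cube} bounds its rank by
$(2^j-1)\,n/2^{j-1}<2n$.
\end{proof}

\section{The upper bound on the border rank}

\begin{theorem}\label{thm:border}
There is an absolute constant $C$ such that every Hurwitz--Radon family $S$ of
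$k\ge2$ matrices of order $n$ has
\[
  \brank_\R(S)\le\big(2+C\,k^{-1/8}\log^3k\big)\,n .
\]
\end{theorem}

Lemma~\ref{lem:cube} would treat all $k$ variables together only in dimension
$2^{k-1}$, while $n$ may be as small as $2^{k/2-1}$. We need a construction that
takes far less room. It has nothing to do with norms, and we state it for
arbitrary families. For integers $k\ge2$ and $q\ge4$ put
\begin{equation}\label{eq:param}
  D=\lceil1600\,q^2\log k\rceil,\qquad \lambda=(2kq)^{5/q}.
\end{equation}

\begin{theorem}\label{thm:blocks}
For all integers $k\ge2$ and $q\ge4$ there is a positive integer $m\le q^{7D}$
with the following property. For all $b,c$, and any $m$ families
$G_1,\dots,G_m$, each of $k$ real $c\times b$ matrices, the family
$G=\diag(G_1,\dots,G_m)$ satisfies
\[
  \brank_\R(G)\le\lambda\,m\,(b+c),\qquad
  \rank_\R(G)\le(1600\,q^5D+1)\,\lambda\,m\,(b+c).
\]
\end{theorem}

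If $q$ is about $A\log k$, with $A$ large in terms of $\varepsilon$, then
$\lambda\le1+\varepsilon$ and $\log m=O_\varepsilon(\log^3k\,\log\log k)$ as
$k\to\infty$. If instead $q$ is fixed, then $m$ is polynomial in $k$, and even
the exact cost per block is only $O_q(k^{5/q}\log k)\,(b+c)$.

Here is the idea. We index the blocks by a set $P\subset\Z^D$ and give the
variable $x_l$ a direction $d_l\in\Z^D$. If the translates $P+d_l$ together
cover little more than $|P|$ points, then the convolutions $x*y$ and $x*z$ are
cheap. A monomial $x_ly_iz_j$ can be obtained from either convolution, so
unwanted monomials can be cancelled by taking a difference. A degeneration with
the weight $|i|^2+|j|^2$ removes every monomial heavier than the one we want.
The remaining ones lie nearby, and at short range nearly orthogonal directions
behave as if they were linearly independent. This lets us cancel all of them
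while keeping the wanted one.

Isolating a diagonal by a squared norm is an idea of Behrend \cite{Behrend}.
Quadratic weights were used for tensor degenerations by Strassen
\cite{Strassen}, and recently for tensors with a shared factor; see
\cite[Appendix~C]{Uznanski}. The first lemma below supplies the directions and
the rule for cancelling.

\begin{lemma}\label{lem:directions}
There are vectors $d_1,\dots,d_k\in\{\pm1\}^D$ and sets $U_l,V_l\subset\Z^D$
such that, for every $l$,
\begin{enumerate}
\item[\textup{(i)}] $0\in V_l$ and $0\notin U_l$;
\item[\textup{(ii)}] if $u,v\in\Z^D$ satisfy $|u|^2,|v|^2\le4qD$ and
  $u+v=d_l-d_{l'}$ for some $l'\ne l$, then $u\in U_l$ if and only if
  $v\in V_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $d_l$ independently and uniformly. By Hoeffding's inequality, a given
pair has $|\langle d_l,d_{l'}\rangle|>D/(20q)$ with probability at most
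$2\exp(-D/(800q^2))\le2k^{-2}$. There are fewer than $k^2/2$ pairs, so we can fix
a choice in which this never happens.

For $a\in\Z^k$ write $d(a)=\sum_la_ld_l$. Since $\sum_la_l^2\ge\|a\|_1$,
\begin{equation}\label{eq:short}
  |d(a)|^2\ \ge\ D\|a\|_1-\frac{D}{20q}\|a\|_1^2\ \ge\ \frac D2\|a\|_1
  \qquad\text{whenever }\|a\|_1\le10q .
\end{equation}
Define
\[
  U_l=\{d(a):\|a\|_1\le8q,\ a_l=1\},\qquad
  V_l=\{d(a):\|a\|_1\le8q,\ a_l=0\}.
\]
Then (i) follows from \eqref{eq:short}. For (ii), suppose that one of $u,v$
equals $d(a)$ with $\|a\|_1\le8q$. The other equals $d(a')$ with
$a'=e_l-e_{l'}-a$, where $e_1,\dots,e_k$ is the standard basis of $\Z^k$. We have
$\|a'\|_1\le8q+2\le10q$. So \eqref{eq:short} applies to $a'$, and together with
$|d(a')|^2\le4qD$ it improves the estimate to $\|a'\|_1\le8q$. As $a'_l=1-a_l$,
both implications follow.
\end{proof}

Fix these directions, and for $P\subset\Z^D$ write $P^+=\bigcup_l(P+d_l)$. The
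second lemma finds an almost invariant set on which all the functionals
$\langle\cdot,d_l\rangle$ are small. We take a level set of a truncated discrete
Gaussian, by the usual passage from almost invariant measures to almost
invariant sets \cite{Namioka}.

\begin{lemma}\label{lem:positions}
There is a nonempty set $P\subset\Z^D$ with $|P|\le q^{7D}$ and
$|P^+|\le\lambda|P|$, all of whose points satisfy
\begin{equation}\label{eq:good}
  |p|^2\le800\,q^5D,\qquad |\langle p,d_l\rangle|\le qD\quad(l=1,\dots,k).
\end{equation}
\end{lemma}

\begin{proof}
Put $L=\log(2kq)$ and $\theta=L/(q^2D)$. Note that $L>2$ and $D\le1600q^2L$. Let
$\pi$ be the probability measure on $\Z^D$ proportional to $e^{-\theta|p|^2}$.
By Poisson summation, the periodic function
$\xi\mapsto\sum_pe^{-\theta|p-\xi|^2}$ has positive Fourier coefficients, so it
is largest at $\xi=0$. Completing the square gives
\begin{equation}\label{eq:mgf}
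  \sum_p\pi(p)\,e^{\langle\eta,p\rangle}\le e^{|\eta|^2/(4\theta)}
  \qquad(\eta\in\R^D).
\end{equation}
Taking $\eta=\pm2\theta q\,d_l$ and applying Markov's inequality, we get
\[
  \pi\{p:|\langle p,d_l\rangle|>qD\}\le2e^{-\theta q^2D}=\frac1{kq}.
\]
Comparing second-order terms at $\eta=0$ in \eqref{eq:mgf} shows that the mean of
$|p|^2$ is at most $D/(2\theta)\le800q^4D$. So the first condition in
\eqref{eq:good} fails with probability at most $1/q$. The set $\Omega$ of
lattice points satisfying \eqref{eq:good} therefore has $\pi(\Omega)\ge1-2/q$.

For $p\in\Omega$ and every $l$,
\[
  \frac{\pi(p)}{\pi(p+d_l)}=e^{\theta(2\langle p,d_l\rangle+D)}
  \le e^{3\theta qD}=e^{3L/q}.
\]
For $s>0$ let $P_s=\{p\in\Omega:\pi(p)>s\}$. Every $\nu\in P_s^+$ then has
$e^{3L/q}\pi(\nu)>s$, and so
\[
  \int_0^\infty|P_s^+|\,ds\le e^{3L/q},\qquad
  \int_0^\infty|P_s|\,ds=\pi(\Omega)\ge1-\frac2q\ge e^{-4/q}\ge e^{-2L/q}.
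\]
Consequently some nonempty $P=P_s$ has $|P^+|\le e^{5L/q}|P|=\lambda|P|$.

Finally, since $q\ge4$, every $p\in\Omega$ has
$\|p\|_1\le\sqrt D\,|p|\le15q^3D$. The number of such lattice points is at most
\[
  2^D\binom{15q^3D+D}{D}\le(32e\,q^3)^D\le q^{7D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Take $P$ from Lemma~\ref{lem:positions}, put $m=|P|$, and index the blocks by
$P$. Write $G_p=(G_{p,1},\dots,G_{p,k})$. The form to be computed is
\[
  G=\sum_{p\in P}\sum_{l=1}^k x_l\,z_p^\top G_{p,l}\,y_p
  \qquad(y_p\in\R^b,\ z_p\in\R^c).
\]
For real $t\ne0$ define
\begin{equation}\label{eq:Tt}
  T_t=\sum_{p\in P}\sum_{l=1}^k
  \sum_{\substack{i,j\in P,\ 1\le l'\le k\\ i+j+d_{l'}=2p+d_l}}
  \big(\one_{V_l}(j-p)-\one_{U_l}(i-p)\big)\;
  t^{|i|^2+|j|^2-2|p|^2}\;x_{l'}\,z_j^\top G_{p,l}\,y_i .
\end{equation}
We show that $T_t$ has small rank and that it tends to $G$.

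\emph{The rank of $T_t$.} For $\nu\in\Z^D$ put
\[
  Y_\nu=\sum_{i+d_{l'}=\nu}t^{|i|^2}x_{l'}\,y_i,\qquad
  Z_\nu=\sum_{j+d_{l'}=\nu}t^{|j|^2}x_{l'}\,z_j,
\]
where $i,j$ range over $P$ and $l'$ over $1,\dots,k$. These vectors vanish unless
$\nu\in P^+$. For $\xi\in\R_{>0}^D$,
\[
  \sum_{\nu\in P^+}\xi^\nu\,Y_\nu
  =\Big(\sum_{l'}\xi^{d_{l'}}x_{l'}\Big)
   \Big(\sum_{i\in P}\xi^i\,t^{|i|^2}y_i\Big),
\]
and the right side takes $b$ products. The monomials $\xi^\nu$, $\nu\in P^+$, are
linearly independent functions, so there are $|P^+|$ points $\xi$ at which their
evaluation matrix is invertible. Hence all coordinates of all the $Y_\nu$ are
linear combinations of $b|P^+|$ products of a linear form in $x$ with a linear
form in $y$. In the same way, $c|P^+|$ products give all the $Z_\nu$.

Separating the two indicators in \eqref{eq:Tt} gives
\[
  T_t=\sum_{p,l}t^{-2|p|^2}\Bigg(
   \sum_{j\in P\cap(p+V_l)}t^{|j|^2}\,z_j^\top G_{p,l}\,Y_{2p+d_l-j}
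  -\sum_{i\in P\cap(p+U_l)}t^{|i|^2}\,Z_{2p+d_l-i}^\top\,G_{p,l}\,y_i\Bigg).
\]
The first part is a combination of the coordinates of the $Y_\nu$ whose
coefficients are linear forms in $z$. Collecting the coefficient of each of the
$b|P^+|$ products shows that it has rank at most $b|P^+|$. Likewise the second
part has rank at most $c|P^+|$. Thus
\begin{equation}\label{eq:rankTt}
  \rank_\R(T_t)\le(b+c)\,|P^+|\le\lambda\,m\,(b+c).
\end{equation}

\emph{The limit of $T_t$.} Consider one summand of \eqref{eq:Tt}, and put
$u=i-p$ and $v=j-p$. Then $u+v=d_l-d_{l'}$, and the exponent of $t$ is the
integer
\[
  \kappa=|u|^2+|v|^2+2\langle p,\,d_l-d_{l'}\rangle .
\]
Suppose that $\kappa\le0$. If $l'\ne l$, then \eqref{eq:good} gives
$|u|^2+|v|^2\le4qD$, and the coefficient $\one_{V_l}(v)-\one_{U_l}(u)$ vanishes
by Lemma~\ref{lem:directions}(ii). If $l'=l$, then $u=v=0$ and $\kappa=0$. The
coefficient is then $1$ by Lemma~\ref{lem:directions}(i), and the summand is
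$x_l\,z_p^\top G_{p,l}\,y_p$. This summand occurs exactly once for each pair
$(p,l)$.

So $T_t$ is a polynomial in $t$ with constant term $G$. Letting $t\to0$ in
\eqref{eq:rankTt} proves the bound on the border rank. By \eqref{eq:good} the
polynomial has degree at most $1600q^5D$. Its constant term is therefore a
linear combination of its values at $1600q^5D+1$ nonzero points, as in
\cite{Bini}, which proves the bound on the rank.
\end{proof}

To use the theorem, a family need not be block diagonal. It is enough to split
its domain into small pieces whose images are not much larger. The images may
overlap.

\begin{proposition}\label{prop:pieces}
Let $S$ be a family of $k\ge2$ real matrices of order $n$, let $q\ge4$ be an
integer, and let $\lambda$ and $m$ be as in Theorem~\ref{thm:blocks}. Suppose
that $\R^n=\bigoplus_\beta B_\beta$. Put $C_\beta=\sum_lS_lB_\beta$ and
$n_\beta=\max(\dim B_\beta,\dim C_\beta)$. Then
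\[
  \brank_\R(S)\le2\lambda\Big(\sum_\beta n_\beta+m\max_\beta n_\beta\Big).
\]
\end{proposition}

\begin{proof}
The map $S(x)$ is the block-diagonal map
$\bigoplus_\beta B_\beta\to\bigoplus_\beta C_\beta$ formed by its restrictions,
followed by the fixed summation map $\bigoplus_\beta C_\beta\to\R^n$. So it
suffices to bound the block-diagonal family. Put $N=\sum_\beta n_\beta$.
Distribute the pieces among $m$ bins, always adding the next piece to a bin
whose total of the $n_\beta$ is smallest. That total is at most $N/m$, so no bin
ends with more than $b=\lfloor N/m\rfloor+\max_\beta n_\beta$. Padded with zeros,
each bin becomes a family of $b\times b$ matrices, and Theorem~\ref{thm:blocks}
gives the bound $2\lambda mb$.
\end{proof}

Call a family \emph{$r$-local on the $h$-cube} if there is a decomposition
$\R^n=\bigoplus_{w\in\{0,1\}^h}W_w$ into subspaces of equal dimension such that
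every $S_l$ maps each $W_w$ into the sum of the $W_{w'}$ with $w'$ at Hamming
distance at most $r$ from $w$. An example is any family of operators on
$(\R^2)^{\otimes h}$ each of which acts on at most $r$ of the factors.

\begin{theorem}\label{thm:local}
Fix $r\ge1$ and $\alpha\ge1$. If a family $S$ of $k$ real matrices of order $n$
is $r$-local on the $h$-cube, and $2\le k\le h^\alpha$, then as $h\to\infty$
\[
  \brank_\R(S)\le\big(2+O_{r,\alpha}(h^{-1/8}\log^3h)\big)\,n .
\]
\end{theorem}

\begin{proof}
Let $h$ be large. Take $q=\lceil h^{1/8}\rceil$, the corresponding $\lambda$ and
$m$, and $g=\lceil\log_2(qm)\rceil$. By \eqref{eq:param} and the bound
$m\le q^{7D}$,
\[
  \lambda=1+O_\alpha(h^{-1/8}\log h),\qquad g=O_\alpha(h^{1/4}\log^2h).
\]
In particular $g\le h$. Let $s$ be the largest odd integer not exceeding $h/g$,
so that $s\ge h/(3g)$, and choose $g$ disjoint groups of $s$ coordinates of the
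cube. For $\beta\in\{0,1\}^g$ let $B_\beta$ be the sum of the $W_w$ over those
words $w$ whose majority values in the $g$ groups are $\beta_1,\dots,\beta_g$.
Then $\dim B_\beta=2^{-g}n$.

Within one group, each Hamming weight is taken by a fraction at most $s^{-1/2}$
of the words. The words within distance $r$ of one with a given majority
therefore make up a fraction at most $\frac12+rs^{-1/2}$. Since the groups are
disjoint, locality gives
\[
  n_\beta\le\big(\tfrac12+rs^{-1/2}\big)^g\,n\le2^{-g}e^{\delta}n,
  \qquad
  \delta=\frac{2rg}{\sqrt s}\le\frac{4rg^{3/2}}{\sqrt h}
  =O_{r,\alpha}(h^{-1/8}\log^3h).
\]
As $m2^{-g}\le1/q$, Proposition~\ref{prop:pieces} yields
$\brank_\R(S)\le2\lambda(1+1/q)\,e^\delta n$, which has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:border}]
Put $S$ in the normal form $(I,J_2,\dots,J_k)$, let $h=\lfloor(k-1)/4\rfloor$,
and set
\[
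  H_a=J_{4a-2}\,J_{4a-1}\,J_{4a}\,J_{4a+1}\qquad(a=1,\dots,h).
\]
A matrix $J_l$ anticommutes with $H_a$ if it is one of the four factors of
$H_a$, and commutes with $H_a$ otherwise. Hence the $H_a$ commute with one
another. They also satisfy $H_a^2=I$, so $\R^n$ is the direct sum of the joint
eigenspaces
\[
  W_w=\{y:H_ay=(-1)^{w_a}y\text{ for all }a\},\qquad w\in\{0,1\}^h .
\]
A factor of $H_a$ maps $W_w$ bijectively onto $W_{w'}$, where $w'$ is $w$ with
its $a$th bit changed. Every other member of the family preserves $W_w$. So the
$W_w$ all have the same dimension, and the family is $1$-local on the $h$-cube.

For large $k$ we have $k\le h^2$, and Theorem~\ref{thm:local} gives the bound.
For the finitely many remaining values of $k$ it follows from
Theorem~\ref{thm:rank} after enlarging $C$.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:rank} and~\ref{thm:border} together prove
\eqref{eq:main}. We close with three further consequences of the method.

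\begin{remark}
Fix $r\ge1$, and enlarge a Hurwitz--Radon family in normal form to the family of
all products $J_{l_1}\cdots J_{l_i}$ with $l_1<\dots<l_i$ and $0\le i\le r$. This
is multiplication of a spinor by a multivector of degree at most $r$. For $r=2$
it includes the spin action of the Lie algebra $\mathfrak{so}(k)$. The enlarged
family has at most $k^r$ members, is $r$-local on the same cube, and contains
the original one. By Theorems~\ref{thm:lower} and~\ref{thm:local}, its border
rank is again $(2+o(1))n$ as $k\to\infty$.
\end{remark}

\begin{remark}
The product of an $a\times a$ matrix with an $a\times N$ matrix is a
block-diagonal family with $k=a^2$ and with $N$ blocks of order $a$. Take
$q=\lceil(\log a)^{5/4}\rceil$. As $a\to\infty$ we have $\lambda\to1$ and
$\log m=o(\log^4a)$. Proposition~\ref{prop:pieces} then bounds the border rank by
$(2+o(1))aN$ whenever $\log N\ge\log^4a$. This matches the lower bound
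$(2a-1)N$ of Landsberg and Ottaviani \cite{LO}.
\end{remark}

\begin{remark}
Dvir \cite{Dvir} uses dimension expanders to construct families of boundedly
many matrices with rank at least $(2-\varepsilon)n$.
Proposition~\ref{prop:pieces} shows that some expansion is necessary for the
border rank to exceed $2n$ by a constant factor. Indeed, choose $q$ so that
$\lambda\le1+\varepsilon$. If $\R^n$ can be split into pieces with
$n_\beta\le\varepsilon n/m$ and $\sum_\beta n_\beta\le(1+\varepsilon)n$, then the
border rank is at most $2(1+\varepsilon)(1+2\varepsilon)n$, whatever the entries
of the matrices are.
\end{remark}

\end{document}
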